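\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}
\title{Chaotic Boltzmann machines on a long, cold Ising ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the chaotic Boltzmann machine for the Ising ring of $N$ spins,
as $N\to\infty$ with the correlation length proportional to $N$.
The speed constants are detuned once by independent, identically
distributed factors with a density, and the initial internal states are
uniform. We prove that, from the all-plus configuration, the deterministic
dynamics converges to a Markov process, a polynuclear growth model in
which walls can reverse. Consequently the machine comes within any given
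total variation distance of the Boltzmann distribution in time $O(N)$,
while the stochastic machine with the same rates needs time at least of
order $N^2$. Without detuning, the machine never relaxes with probability
bounded away from zero.
\end{abstract}

\maketitle

\section{Introduction}

Chaotic Boltzmann machines \cite{SIHA} replace the random updates of a
Boltzmann machine by a deterministic pseudo-billiard. In simulations they
reproduce the equilibrium statistics of the Ising and Potts models
\cite{Suzuki13}. For two elements, Suzuki \cite{Suzuki15} reduced the
dynamics to a rigid rotation and proved that it samples correctly if the
rotation number is irrational. His note leaves three questions.
Do large machines sample correctly? Does the adjustment of the speed
constants still matter for them? Can a deterministic machine be better
than the stochastic one?

Neklyudov, Bondesan and Welling \cite{NBW} have since shown that the
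Boltzmann distribution, with uniform internal states, is invariant for
machines of any size. Their results on ergodicity concern cases that again
reduce to a rotation. Montes \cite{Montes} found regular families among
machines with three elements, and observed islands inside unstable regions.
Simulations of annealing \cite{LCC} suggest that deterministic and
stochastic machines have different exponents. We know of no published
proof that a large interacting machine approaches equilibrium when it is
started away from it.

In this paper we answer the three questions affirmatively for the Ising
ring, in the limit where the size and the correlation length grow in
proportion. The machine is the one mainly used in \cite{Suzuki13}, with one
constant per element multiplied by a random factor that may be arbitrarily
close to one. Its domain walls turn out to travel ballistically, whereas
those of Glauber dynamics \cite{Glauber} diffuse. Our main result is that
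they converge, for all rescaled times, to an explicit Markov process.
Apart from reversals of the walls, this process is the polynuclear growth
model \cite{PS}. It follows that the machine equilibrates from the all-plus
configuration after a bounded mean number of flips per element.

Replacing diffusion by ballistic motion is the purpose of lifted Markov
chains \cite{DHN}, which have also been studied for the Ising chain
\cite{SH}. Those chains draw random numbers at every step. Here nothing is
drawn after time zero, and the difficulty is to derive the Markov property.
The problem thus resembles the low-density limit of hard spheres, and as in
\cite{BLLS} we reach long times by dominating the initial distribution by
the invariant one. The main new step is a perturbation of finitely many
internal states that leaves the past of the rest of the machine exactly
unchanged.

\section{Chaotic Boltzmann Machines on the Ising Ring}

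Let $\sigma_i\in\{-1,+1\}$ for $i\in\mathbb Z/N\mathbb Z$. A bond $(i,i+1)$
with $\sigma_i\ne\sigma_{i+1}$ is called a \emph{wall}. The Boltzmann
distribution is
\[
P[\sigma]\propto\exp\Bigl(\beta\sum_i\sigma_i\sigma_{i+1}\Bigr)
\propto\e^{\text{number of walls}},\qquad \e=e^{-2\beta}.
\]
Throughout the paper, $L>0$ is fixed and $\e=L/N$.

Each element has an internal state $x_i\in[0,1]$, which obeys
\begin{equation}
\frac{dx_i}{d\tau}=-\sigma_iv_i(\sigma),\qquad
v_i(\sigma)=C_i(\sigma_{i-1},\sigma_{i+1})\,
P[\sigma_i\mid\sigma_{i-1},\sigma_{i+1}]^{-1}.
\end{equation}
The spin $\sigma_i$ flips to $+1$ when $x_i$ reaches $1$, and to $-1$ when
$x_i$ reaches $0$. We choose the constants $C_i(\cdot)$ so that
\begin{equation}\label{eq:v}
v_i(\sigma)=
\begin{cases}
a_i:=\kappa_i\e & \text{if no wall touches $i$ ($i$ is \emph{slow})},\\
1 & \text{if one wall touches $i$},\\
\kappa_i/\e & \text{if two walls touch $i$ ($i$ is \emph{fast})}.
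\end{cases}
\end{equation}
For $\kappa_i=1$ this is the speed
$\exp(-\beta\sigma_i(\sigma_{i-1}+\sigma_{i+1}))$ of
\cite[Eq.~(5)]{Suzuki13}. We call the machine \emph{detuned} if the
$\kappa_i$ are drawn independently from a fixed probability density
supported in an interval $[\kappa_-,\kappa_+]\subset(0,\infty)$.
The uniform density on $[1-\delta,1+\delta]$ is allowed for every
$\delta\in(0,1)$.

We use the \emph{residual} $r_i$, equal to $x_i$ if $\sigma_i=+1$ and to
$1-x_i$ otherwise. It decreases at speed $v_i$, and jumps from $0$ to $1$
when $i$ flips. The \emph{direction} of a wall points to the adjacent site
with the smaller residual.

Rescale by placing site $i$ at $\e i\in\mathbb T=\mathbb R/L\mathbb Z$ and
putting $t=\e\tau$. Let $Y^N_t$ consist of the positions and directions of
the walls at time $t/\e$, together with the signs of the arcs between them.
Such configurations form a space $\mathcal Y$, in which convergence means
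that the positions converge and the discrete data are eventually constant.
The two configurations without walls, $\oplus$ and $\ominus$, are isolated
points. If $\sigma$ follows $P$ and the residuals are independent and
uniform, then $Y^N_0$ converges in distribution to a law $\pi$. Under
$\pi$, the walls form a Poisson process of intensity one conditioned to
have an even number of points, and the directions and the overall sign are
independent and unbiased. In particular $\pi(\oplus)=1/(2\cosh L)$.

The \emph{wall process} with parameter $\gamma$ is the following Markov
process. Walls move at speed $2$ in their directions, and two walls that
meet annihilate. Pairs of walls moving apart are born at rate $1$ per unit
length. Each wall reverses at rate $\gamma$. For $\gamma=0$ this is the
polynuclear growth model.

In the following statements, the initial internal states are independent
and uniform, and independent of $\kappa$ and $\sigma(0)$.

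\begin{thm}\label{thm:limit}
For a detuned machine there is $\gamma\in(0,4\kappa_+]$, depending only on
the density of $\kappa_i$, with the following property. Suppose that the
distribution of $\sigma(0)$ given $\kappa$ is at most $A\,P[\,\cdot\,]$ for
a constant $A$, and that $Y^N_0$ converges in distribution as $N\to\infty$.
Then the finite-dimensional distributions of $(Y^N_t)_{t\ge0}$ converge to
those of the wall process with parameter $\gamma$.
\end{thm}

The all-plus configuration is an allowed start, because $\pi(\oplus)>0$.

\begin{thm}\label{thm:sample}
Start a detuned machine from the all-plus configuration.

{\rm(a)} Let $P^\kappa_\tau$ be the distribution of $\sigma(\tau)$ given
$\kappa$. Then
\[
\lim_{t\to\infty}\limsup_{N\to\infty}
\E\,\|P^\kappa_{tN}-P\|_{\rm TV}=0 .
\]
Up to time $tN$, the expected number of flips of each element is at most
$Ct$, where $C$ depends only on $L$ and $\kappa_+$.

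{\rm(b)} For every bounded continuous $f$ on $\mathcal Y$, the time average
\[
\bar f_N=\lim_{T\to\infty}\frac1T\int_0^Tf(Y^N_t)\,dt
\]
exists almost surely, and $\bar f_N\to\int f\,d\pi$ in probability as
$N\to\infty$.
\end{thm}

Part (b) is the counterpart of the proposition in \cite{Suzuki15}.
It covers the distributions of the magnetization and of the number of
walls. The number of flips in (a) has the optimal order in $N$, since $N/2$
flips are needed to change the sign of the magnetization. The next
statement shows that detuning is needed, and that the stochastic machine is
slower.

\begin{prop}\label{prop:compare}
Start from the all-plus configuration.

{\rm(a)} If $\kappa_i=1$ for all $i$, then with probability at least
$e^{-2L}-o(1)$ the orbit is periodic and each spin equals $-1$ only for a
fraction $O(\e^2)$ of the time.

{\rm(b)} Consider a continuous-time single-spin-flip Markov chain that is
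reversible for $P$ and makes $\Lambda$ flips per unit time in equilibrium.
It needs time at least $cN^2/\Lambda$ to come within total variation
distance $1/4$ of $P$, where $c>0$ depends only on $L$. For the flip rates
\eqref{eq:v}, $\Lambda$ is bounded.
\end{prop}

\section{Proof: Ballistic Dynamics}

In this section and the next, the machine is detuned and \emph{in
equilibrium}: $\sigma(0)$ follows $P$ and the residuals are uniform, all
independently of each other and of $\kappa$. We fix a rescaled time
interval $[0,T]$. We write w.h.p.\ for ``with probability tending to one as
$N\to\infty$''. A quantity is \emph{tight} if it is bounded in probability
uniformly in $N$.

\subsection*{Equilibrium}
The product $P[\sigma]v_i(\sigma)$ does not depend on $\sigma_i$. Hence the
flux leaving through a face $r_i=0$ equals the flux entering through the
corresponding face $r_i=1$, and the equilibrium is stationary \cite{NBW}.
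The map $r\mapsto1-r$ preserves it and reverses time \cite{Suzuki13}.
Stationarity gives the \emph{flux formula}: if $G\ge0$ is a function of
$\kappa$ and of the state just before a flip, then
\begin{equation}\label{eq:flux}
\E\sum_{\text{flips of $i$ in }[0,\tau]}G
=\tau\,\E\sum_\sigma P[\sigma]v_i(\sigma)
\int G\big|_{r_i=0}\prod_{l\ne i}dr_l .
\end{equation}
Thus, seen from a typical flip, the other residuals are independent and
uniform.

Under $P$, the bonds are independent variables conditioned on an even
number of walls. So $k$ given bonds are all walls with probability at most
$2\e^k$, and the number of walls has a bounded second moment. Given any
pattern on boundedly many consecutive bonds, the remaining walls are tight
in number, and their distances from each other and from the pattern tend to
infinity in probability.

\subsection*{Steps, blips and encounters}
Describe a flip of $i$ by the word that records which of the four bonds
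from $(i-2,i-1)$ to $(i+1,i+2)$ are walls just before it. The flip is
\emph{exceptional} if the first or the last letter is $1$. A flip of type
$0100$ or $0010$ moves a wall by one site and is called a \emph{step}.

A site becomes fast, or ceases to be fast, only by its own flip or by an
exceptional flip of a neighbor. So in the absence of exceptional flips the
types $0000$ and $0110$ come in pairs, called \emph{blips}: a slow site $i$
flips and returns after time $\e/\kappa_i$. A blip takes $O(\e)$ from the
residuals of the two neighbors.

Suppose that a wall steps to the right by a flip of $l$ at time $\tau_l$.
Then $r_l=1>r_{l+1}$, and both residuals decrease at speed one. Unless an
exceptional flip intervenes, $l+1$ flips first, and
\begin{equation}\label{eq:step}
\tau_{l+1}-\tau_l=r_{l+1}(\tau_l),\qquad
r_l(\tau_{l+1})=1-r_{l+1}(\tau_l).
\end{equation}
So the wall keeps its direction. We call such a wall \emph{travelling}, and
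a maximal sequence of such steps a \emph{run}.

We often follow the orbit for a bounded time, forwards and backwards, from
a state in which a pattern of walls and at most two residuals near a site
$i$ are prescribed. Call a site \emph{primed} if its residual is within
$\e^{2/3}$ of $0$ or $1$. Fix $K$ and leave the prescribed sites aside.
Since $N\e^{4/3}\to0$, w.h.p.\ no primed site is within distance $K$ of
another one, of a wall, or of $i$. A slow site that is not primed does not
flip in bounded time unless a travelling wall reaches it. Away from $i$ we
therefore see only isolated blips and travelling walls, and the step
durations are independent and uniform up to errors $O(\e)$.

\begin{lem}\label{lem:enc}
{\rm(a)} W.h.p., the exceptional flips during $[0,T/\e]$ are grouped into
\emph{encounters}, which do not overlap in time. Their number, durations
and spatial extents are tight. Each is of one of four kinds:
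\begin{itemize}
\item a \emph{birth}: two walls are created and travel apart;
\item a \emph{death}: two walls arrive from opposite sides and annihilate;
\item a \emph{chase}: two walls are created, move in the same direction,
and annihilate each other;
\item a \emph{scattering}: one wall arrives and one wall leaves. If it
leaves on the side it came from, the scattering is a \emph{reflection}.
\end{itemize}
Outside encounters and blips, all walls are travelling.

{\rm(b)} Uniformly over all runs and all $n$, any $n$ consecutive steps of
a run take time $n/2+o(1/\e)$, in probability.
\end{lem}

\begin{proof}
(a) By \eqref{eq:v} and \eqref{eq:flux}, the exceptional words with both
outer letters equal to $1$ have rate $O(\e^3)$ per site, so w.h.p.\ they do
not occur. The other exceptional words have rate $O(\e^2)$ per site, so
their expected total number is bounded. It is therefore enough to describe
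the orbit for a bounded time around a typical flip of each of these types.
Up to mirror symmetry and time reversal, the types are $1100$ and $1000$.

\emph{Type $1100$.} Site $i-1$ is fast when $i$ flips. W.h.p.\ it became
fast by its own flip, at most $\e/\kappa_-$ earlier, and no wall was near
before that. After the flip of $i$ there are walls at $(i-2,i-1)$ and
$(i,i+1)$, and the latter moves right. If $r_{i-2}<r_{i-1}$, the former
moves left and we have a birth. Otherwise both move right. By
\eqref{eq:step}, until they become adjacent they flip site $l$ at the times
\[
\sum_{k=i+1}^{l}r_k\qquad\text{and}\qquad
r_{i-1}+\sum_{k=i+1}^{l+1}(1-r_k),
\]
up to $O(\e)$ for each fixed $l$. The difference is a centered random walk
plus a bounded term. Hence the walls become adjacent after a tight number
of steps. The site between them is then fast, and w.h.p.\ flips before its
neighbors. This is a chase. The time reversals of a birth and of a chase
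are a death and a chase.

\emph{Type $1000$.} Label the sites $i-2,\dots,i+1$ as $0,1,2,3$, and take
$\sigma_0=+1$, $\sigma_3=-1$. Until $0$ or $3$ flips, the sites $1$ and $2$
form a machine with two elements. We apply the change of variables of
\cite{Suzuki15}:
\begin{equation}\label{eq:two}
w_1=\begin{cases}-a_2r_1&(\sigma_1=-1),\\ 1-r_1&(\sigma_1=+1),\end{cases}
\qquad
w_2=\begin{cases}-r_2&(\sigma_2=-1),\\ a_1(1-r_2)&(\sigma_2=+1).\end{cases}
\end{equation}
These variables live on circles of lengths $1+a_2$ and $1+a_1$. They have a
common speed, equal to $a_2$, $1$, $a_1$, $\kappa_1\kappa_2$ in the states
$(\sigma_1,\sigma_2)=(-,-)$, $(+,-)$, $(+,+)$, $(-,+)$ respectively.

The state $(-,+)$, which has three walls, is a rectangle with sides $a_2$
and $a_1$. Each revolution takes bounded time and displaces the orbit by
$a_1-a_2\ne0$. So at most $1+(\kappa_1+\kappa_2)/|\kappa_1-\kappa_2|$
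consecutive revolutions meet the rectangle. A complete revolution that
misses it spends time one in the state $(-,-)$, which forces $0$ to flip.
Thus $0$ or $3$ flips within a tight time.

The residuals $r_0$ and $r_3$ are uniform and independent of the motion of
$(w_1,w_2)$. Hence w.h.p.\ this flip is a step, either of $0$ in the state
$(-,-)$ or of $3$ in the state $(+,+)$. In the latter case, say, w.h.p.\
neither $0$ nor $2$ is primed at that moment. Site $1$ can then only blip,
and the wall travels away. The same argument applies backwards in time, so
this is a scattering.

(b) The expected number of steps is $O(1/\e)$. Seen from a typical step,
the next $K$ durations converge in distribution to independent uniform
variables. For each step followed by $K$ more in its run, let $\Delta$ be
the distance from $1/2$ to the mean of these $K$ durations. Durations are
at most one, so the error in (b) is at most $2K+\sum\Delta$, where the sum
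is over all such steps. By \eqref{eq:flux},
$\E\sum\Delta\le C\e^{-1}(K^{-1/2}+o(1))$. Now let $K\to\infty$.
\end{proof}

\subsection*{Triggers}
We next recognize births and reflections from the state at a single flip.
Label the flipping site $0$. The flip is a \emph{birth trigger} if, just
before it, there is no wall in $[-3,3]$ and
\begin{equation}\label{eq:birth}
r_1=\e y,\qquad 0<y<1/\kappa_0,\qquad r_{-1}<1-\kappa_0y .
\end{equation}
It is a \emph{reflection trigger} if, just after it, $(0,1)$ is the only
wall in $[-3,3]$ and
\begin{equation}\label{eq:refl}
r_2\equiv\e y\pmod 1,\qquad |y|\le\kappa_+,\qquad
(y,r_1,r_3,\kappa_1,\kappa_2)\in\mathcal R,
\end{equation}
with the set $\mathcal R$ of the next lemma. Mirror images are also
triggers.

\begin{lem}\label{lem:trig}
There is a set $\mathcal R\subset\{|y|\le\kappa_+\}$, independent of $N$
and $L$, such that w.h.p.\ the triggers are exactly the first flips of the
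births and the entering steps of the reflections. Moreover
\begin{equation}\label{eq:gamma}
\gamma:=2\,\E\int\mathbf 1_{\mathcal R}\,dy\,dr_1\,dr_3\in(0,4\kappa_+].
\end{equation}
\end{lem}

\begin{proof}
After the slow site $0$ flips, its neighbor $1$ flips before it returns if
$r_1<\e/\kappa_0$. At that moment $r_0=1-\kappa_0y$, and $r_{-1}$ has
changed by $O(\e)$. So \eqref{eq:birth} differs from the condition for a
birth by a set of flips of rate $o(\e^2)$ per site.

Now let a wall enter the pair $\{1,2\}$ by a step of $0$, so that $r_0=1$.
If $a_2<r_2<1-a_1$, then by \eqref{eq:step} the pair does not reach the
state $(-,+)$. Thus a scattering at this pair requires $|y|\le\kappa_+$.
Such steps have rate $O(\e^2)$ per site. Put $\zeta=y-\kappa_2r_1$ if $y>0$,
and $\zeta=y-\kappa_2r_1-\kappa_1$ if $y<0$. Lift $w_1$ in \eqref{eq:two}
to the line, and in revolution $n=0,1,\dots$ use the coordinate
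$w=(w_1-n(1+a_2))/\e$. The motion starts at $n=0$, $w=-\kappa_2r_1$. Then
$\sigma_1=-1$ for $w\in I$ and $\sigma_2=+1$ for $w\in J_n$, where
\[
I=[-\kappa_2,0],\qquad J_n=\zeta+n(\kappa_1-\kappa_2)+[0,\kappa_1].
\]
Per unit of $w$, the residual $r_0$ decreases by $1/\kappa_2$ on
$I\setminus J_n$, and $r_3$ decreases by $1/\kappa_1$ on $J_n\setminus I$.
All other decrements of $r_0$ and $r_3$ are $O(\e)$ per revolution.

Omit these small decrements, and let $\mathcal R$ be the set where $r_0$ is
exhausted first. The omission can affect the outcome for arbitrarily small
$\e$ only if a residual runs out exactly at an endpoint of $I$ or of some
$J_n$. In the variables $(\zeta,r_1,r_3)$, each such coincidence determines
$r_1$ or $r_3$, so these form a null set. This proves the first assertion.

For positivity, take $\zeta<0$ close to $0$, $r_1$ close to $1$, and
$r_3>1+\zeta/\kappa_1$. Then $r_3$ survives revolution $0$, which reduces
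$r_0$ almost to zero. In revolution $1$, the interval $I$ begins a distance
$\kappa_1+\zeta$ before $J_1$, so $r_0$ is exhausted first.
\end{proof}

\section{Proof: Loss of Memory}

Let $\Pi^N$ be the set of triggers, regarded as points
$(t,z)\in[0,T]\times Z$ in rescaled coordinates. Here
$Z=\mathbb T\times\{0,+,-\}$. The mark is $0$ for a birth and the incoming
direction for a reflection. For $Y\in\mathcal Y$ define a measure on $Z$ by
\[
\lambda_Y=dx\otimes\delta_0+\gamma\sum_{\text{walls }(x,d)\text{ of }Y}
\delta_{(x,d)} .
\]

Fix finitely many \emph{snapshot times} $0=t_0<t_1<\cdots$ in $[0,T]$.
A random function $F(t,z)$, which may depend on $N$, is \emph{admissible}
if it has the following properties.
\begin{itemize}
\item $|F|\le1$.
\item $F(t,z)$ is determined by $\kappa$, the $Y^N_{t_l}$ with $t_l<t$, and
the points of $\Pi^N$ before time $t$.
\item On time intervals without triggers, $F$ has a modulus of continuity
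in $(t,z)$ that depends neither on $N$ nor on the orbit.
\end{itemize}

\begin{lem}\label{lem:key}
For every admissible $F$, as $N\to\infty$,
\begin{equation}\label{eq:key}
\E\sum_{(t,z)\in\Pi^N}F(t,z)
-\E\int_0^T\!\!\int_ZF(t,z)\,\lambda_{Y^N_t}(dz)\,dt\longrightarrow0 .
\end{equation}
\end{lem}

A trigger is a coincidence between two residuals to precision $\e$.
We show that a coincidence to a fixed precision $\eta$ carries no
information about the past, and that it can be turned into a trigger
without changing $F$.

\begin{proof}
\emph{Step 0: Reformulation.}
By mirror symmetry, it suffices to treat the triggers \eqref{eq:birth} and
\eqref{eq:refl}. We call these Case B and Case R. Take an equilibrium
orbit, a uniform time $t\in[0,T]$, called the present, and a uniform marked
site, which we label $0$. Let $Q$ be their law conditioned on the following
event at present. In Case B, there is no wall in $[-3,3]$. In Case R, the
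only wall there is $(0,1)$, and $r_1<r_0$. We write $F$ for the value at
time $t$ and the marked site, with mark $0$ or $+$ respectively.

Put $j=1$ in Case B and $j=2$ in Case R. Define $Q^y$ like $Q$, except that
the present residuals $r_0,r_j$ are \emph{pinned} at
\[
(r_0,r_1)=(0,\e y)\quad\text{(Case B)},\qquad
(r_0,r_2)=(1,\e y\bmod1)\quad\text{(Case R)},
\]
and all the others are independent and uniform. The past, and hence $F$, is
determined by the present state. Let $\psi_y$ be $\kappa_0$ times the
indicator of the inequalities in \eqref{eq:birth} in Case B, and
$\mathbf 1_{\mathcal R}$ in Case R. It is a bounded function of the
$\kappa_l$ and the unpinned $r_l$ with $|l|\le3$. We shall prove that
\begin{equation}\label{eq:goal}
Q^y(F\psi_y)-Q(F)\,Q^y(\psi_y)\longrightarrow0
\end{equation}
for each $y\ne0$, with $y>0$ in Case B.

This implies \eqref{eq:key}. Indeed, let $p$ be the probability of the
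prescribed pattern of walls. By \eqref{eq:flux}, the expected sum of $F$
over the triggers in question is
\[
TLp\int Q^y(F\psi_y)\,dy\quad\text{(B)},\qquad
TNp\int Q^y(F\psi_y)\,dy\quad\text{(R)}.
\]
In Case B we have $p\to1$ and $\int Q^y(\psi_y)\,dy=1/2$, and the mirror
image supplies the other half of $dx\otimes\delta_0$. In Case R we have
$\int Q^y(\psi_y)\,dy=\gamma/2$, while the expected time integral of the
sum of $F$ over the right-moving walls is $TN(p/2)Q(F)+o(1)$.

\emph{Step 1: The past of a window.}
Fix $K$. Call a site disturbed if it is within distance $3K$ of an
encounter, of a wall at a snapshot time, or of a step made while another
wall is within distance $3K$. By Lemma~\ref{lem:enc} and \eqref{eq:flux},
the number of disturbed sites is tight. In Case B, the marked site is
therefore w.h.p.\ undisturbed.

The same holds in Case R. The number of runs is tight, and by
Lemma~\ref{lem:enc}(b) each passes a given site a bounded number of times.
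So the rescaled time that walls other than blips spend at disturbed sites
tends to zero in probability. It also does so in mean, because the number
of walls has a bounded second moment. For the same reason, what holds
w.h.p.\ in equilibrium holds w.h.p.\ under $Q$.

Thus w.h.p.\ the past of the window $[-K,K]$ consists of blips and of a
tight number $n$ of complete \emph{passages} of travelling walls, one at a
time. In Case R there is, in addition, the current passage from the left.
The \emph{age} of an event is the rescaled time elapsed since it occurred.
If a complete passage has age less than a small number $h$, then w.h.p.\
either an encounter has age less than $2h$, or a wall other than the marked
one is at present within rescaled distance $3h$ of the marked site. Both
events have a $Q$-probability whose upper limit tends to zero with $h$.

Let $H$ be the list consisting of $F$, the ages and directions of the
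complete passages through site $0$, and the ages of the past snapshots.
Let $\omega=(\kappa_l,r_l)_l$ be the present environment of the marked
site. It suffices to prove \eqref{eq:goal} along subsequences on which
$(H,\omega)$ converges in distribution under $Q$, with the product topology
for $\omega$. In the limit all the ages in $H$ are positive.

\emph{Step 2: In the limit, $H$ and $\omega$ are independent.}
In Case B, move the marked site by one. This changes $Q$ by $o(1)$ in total
variation, changes $H$ by $o(1)$ in probability, and shifts $\omega$.
So in the limit, the law of $\omega$ conditioned on any event of $H$ with
positive probability is shift invariant. It is also absolutely continuous
with respect to the product law of $\omega$, which is ergodic. Hence the
two laws coincide.

In Case R, advance the present by a fixed unscaled time and let the mark
follow the wall. Along each orbit, and outside a set of vanishing
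$Q$-probability, this map is injective and preserves $dt$ times counting
measure on walls. Again $Q$ and $H$ change by $o(1)$. In the limit,
$\omega$ evolves by the following almost everywhere continuous flow:
$r_0$ and $r_1$ decrease at speed one, and when $r_1$ reaches zero it is
reset to one and the labels are shifted. From one step to the next, the
independent sequences
\[
(\dots,1-r_{-2},1-r_{-1},r_1,r_2,\dots)\qquad\text{and}\qquad(\kappa_l)_l
\]
are shifted by one place. So this is a special flow over a Bernoulli shift,
with roof function $r_1$. Its natural invariant measure is the law of
$\omega$, and it is ergodic. We conclude as in Case B.

\emph{Step 3: Perturbations that walls do not carry away.}
Flip times define an orbit precisely when the integral of $v_l$ between
consecutive flips of $l$ equals one. In a rightward passage, $v_l=1$ from
$\tau_{l-1}$ to $\tau_{l+1}$, and $v_l=a_l$ before and after. Delay each
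$\tau_l$ by $\theta_l$, where $\theta$ has finite support. The integral of
$v_l$ up to $\tau_l$ increases by $(D\theta)_l$, and the integral from
$\tau_l$ onwards decreases by $(D'\theta)_l$, where
\[
(D\theta)_l=\theta_l-(1-a_l)\theta_{l-1},\qquad
(D'\theta)_l=\theta_l-(1-a_l)\theta_{l+1}.
\]
So if $D\theta$ is added to the residuals before the passage, then
$D'\theta$ is added after it, and the wall leaves exactly on its original
schedule. For a leftward passage, $D$ and $D'$ are interchanged. Between
passages, a perturbation $\xi$ of the residuals persists and delays each
blip of $l$ by $\xi_l/a_l$. The amount that this blip takes from a neighbor
is unchanged. All these statements are exact as long as the order of the
flips is preserved.

Fix $m$. A \emph{chain} is a family $(\theta^k)_{|k|\le m}$ of finitely
supported sequences with $D'\theta^k=D\theta^{k+1}$. A rightward passage
turns the perturbation $D\theta^k$ into $D\theta^{k+1}$, and a leftward
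passage does the opposite. Thus $D\theta^0$ stays localized through any $m$
passages, forwards or backwards in time.

Given a finitely supported $\xi$, the equation $D\theta=\xi$ is solved
recursively from the left. The solution has finite support if one linear
condition holds, and then $\|\theta\|_\infty\le\|\xi\|_1$. The same is true
of $D'$. Hence, for an interval $B$, the $\theta^0\in\mathbb R^B$ that
extend to a chain form a subspace $V_B$ of codimension at most $2m$.
The chain is supported within distance $m$ of $B$, and is bounded by
$C(|B|,m)\|\theta^0\|_\infty$, uniformly in $N$.

We need to prescribe $\theta^0$ near the origin with a bound independent of
$N$. For the unit vectors $e_l$ and the Euclidean distance,
\[
\sum_{l\in B}\dist(e_l,V_B)^2=\operatorname{codim}V_B\le2m .
\]
The spaces $V_B$ increase with $B$, and the law of $\kappa$ is shift
invariant. Averaging over $l\in B$ with $|B|=M'$ therefore gives
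$\E\dist(e_0,V_{[-M',M']})^2\le2m/M'$. Put $V=V_{[-M,M]}$ and $M'=M-4$.
Except with probability $36m/(M-4)$, we obtain
\begin{equation}\label{eq:good}
\sum_{|l|\le4}\dist(e_l,V)^2\le\tfrac12 .
\end{equation}
In that event the Gram matrix of the projections of $e_{-4},\dots,e_4$ on
$V$ is at least half the identity. So any vector of values on $[-4,4]$ is
attained by some $\theta^0\in V$ with at most $\sqrt2$ times its norm.

The perturbation $\xi$ of the \emph{present} residuals that corresponds to
$\theta^0$ is $\xi=D\theta^0$ in Case B. In Case R, where the current
passage is delayed by $\theta^0$, it is
\[
\xi_l=(D'\theta^0)_l\ \ (l<0),\qquad \xi_0=\theta^0_0,\qquad
\xi_1=\theta^0_1,\qquad \xi_l=(D\theta^0)_l\ \ (l>1).
\]
Both systems are triangular. So under \eqref{eq:good} we can prescribe
$\xi$ on $[-3,3]$. The whole of $\xi$ and its chain then depend only on
$\kappa$ and the prescribed values, and are bounded by $C(M,m)$ times these
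values.

\emph{Step 4: Absence of resonances.}
In Case B put $\rho_k=r_k$. In Case R let $\rho_k$ be $1-r_{k-1}$ for
$k\le0$, $r_1+1-r_0$ for $k=1$, and $r_k$ for $k\ge2$. Up to $O(\e)$, these
are the residuals before the current passage. Let $q(u)$ be the number of
rightward minus the number of leftward complete passages of age less
than $u$.

Backwards in rescaled time, the residual of a slow site $l$ increases at
rate $\kappa_l$ modulo one. By \eqref{eq:step}, undoing a passage shifts
the residuals by one site and changes their signs modulo one. Each blip or
passage causes an error $O(\e)$. If $n\le m$, the number $b_l$ of blips of
$l$ satisfies $b_l\le C+C\e(b_{l-1}+b_{l+1})$, as well as the trivial bound
$b_l\le C\e^{-2}$. So it is bounded away from the ends of the window in
Step~1, which may be taken arbitrarily large. Consequently, outside blips
and passages, the residual of site $k+q(u)$ at age $u$ is congruent to
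$(-1)^{q(u)}\Theta_k(u)+O(\e)$, where
\begin{equation}\label{eq:Theta}
\Theta_k(u)=\rho_k+\sum_{s\in\mathbb Z}(-1)^s\,T_s(u)\,\kappa_{k+s},
\qquad T_s(u)=\int_0^u\mathbf 1\{q(u')=s\}\,du' .
\end{equation}

Consider \eqref{eq:Theta} for a fixed limiting value of $H$, with $r_0$ and
$r_j$ equal to the limits, $0$ or $1$, of their pinned values. Let the rest
of $\omega$ have its product law. Then $\rho_k$ is an integer for $k=0,1$
in Case B and for $k=2$ in Case R. Call these indices special. The other
$\rho_k$ are independent and uniform. We claim that almost surely:
\begin{enumerate}
\item[(i)] no $\Theta_k$ is an integer at the age of a complete passage or
of a snapshot, and only the special ones are integers at age $0$;
\item[(ii)] no two $\Theta_k$ are integers at the same positive age.
\end{enumerate}
For $u>0$ some $T_s(u)$ is positive, so $\Theta_k(u)$ has a density. This
gives (i). Each $\Theta_k$ is piecewise strictly monotone, so it is an
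integer at finitely many ages. This gives (ii) if one of the two indices is
not special. There remain $\Theta_0$ and $\Theta_1$ in Case B. On a range
of ages where $s^*=\max\{s:T_s(u)>0\}$ is constant, $\Theta_0$ does not
involve $\kappa_{1+s^*}$, while $\Theta_1$ contains it with a nonzero
coefficient. Conditioning on the other $\kappa_l$ proves the claim.

\emph{Step 5: Coupling.}
Let $A_\eta$ be the event that $r_0$ and $r_j$ are within $\eta$ of the
limits of their pinned values. Its $Q$-probability is positive and
independent of $N$. Draw a state from $Q(\,\cdot\mid A_\eta)$. If
\eqref{eq:good} holds, add the perturbation $\xi$ of Step~3 that moves
$r_0$ and $r_j$ to their pinned values and vanishes on the rest of
$[-3,3]$. This leaves $\psi_y$ unchanged. Given $\kappa$, $r_0$ and $r_j$,
it translates boundedly many other residuals by $O(\eta)$. So, apart from
the failure of \eqref{eq:good}, the new state has law $Q^y$ up to an error
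$O(\eta)$ in total variation. Here and below the constants depend on $M$
and $m$.

Suppose also that $n\le m$. We construct the past of the new state by
delaying steps and blips according to the chain. Only sites with
$|l|\le M+m+1$ are concerned. Steps move by $O(\eta)$ in unscaled time, and
blips move by $O(\eta)$ in rescaled time.

We check that the order of the flips in $W=[-M-m-10,M+m+10]$ is preserved.
By Step~2, conditioning on $A_\eta$ leaves $H$ and $\omega$ independent in
the limit and does not alter the law of $H$. So Step~4 applies, up to errors
$O(\eta)+o(1)$ in \eqref{eq:Theta}. By (i) and (ii), the ages of the blips
are separated from each other, from the passages, from the snapshots and
from zero. By (i), the durations of the steps, and the residuals at time
$0$, are separated from $0$ and $1$. These finitely many gaps have positive
random limits that do not depend on $\eta$. Hence they exceed the
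displacements with a probability that tends to one as $N\to\infty$ and then
$\eta\to0$.

There is one exception. In Case R with $y<0$, site $2$ has a blip of age
$O(\eta)$, which is moved past some steps of the current passage. These are
steps of sites $l<0$, which do not affect the speeds of $1$, $2$ or $3$.
The blip still ends before the flip of $0$, because that flip now takes
place at the present time and $r_2<1$. So the identities of Step~3 remain
exact.

We have constructed an orbit that ends at the new state, so it is the past
of that state. It agrees with the old orbit outside $W$ and near the ends
of $W$. In neither orbit is there a wall in $W$ at a snapshot time. Nor has
the perturbation created an earlier trigger, since that would need a
coincidence excluded by (i) or (ii). Hence $F$ is unchanged, and
\[
\limsup_{\eta\to0}\limsup_{N\to\infty}
\bigl|Q^y(F\psi_y)-Q(F\psi_y\mid A_\eta)\bigr|
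\le C\Bigl(\frac{m}{M-4}+\limsup_{N\to\infty}Q(n>m)\Bigr),
\]
with $C$ depending only on $\kappa_+$. By Step~2,
\[
Q(F\psi_y\mid A_\eta)=Q(F)\,Q^y(\psi_y)+O(\eta)+o(1).
\]
No continuity of $\psi_y$ is needed here, because the law of the
coordinates on which it depends is the same for all $N$. Letting
$M\to\infty$ and then $m\to\infty$ proves \eqref{eq:goal}.
\end{proof}

\section{Proof: Markov Limit and Sampling}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We continue in equilibrium. Let $g_N$ be uniformly bounded functions of
$(\kappa,\sigma(0))$, and recall that $Y^N_0$ determines $\sigma(0)$.

First we show that triggers do not cluster. Apply Lemma~\ref{lem:key} to
$F=\max\{0,1-(t-t^*)/h\}$, where $t^*$ is the time of the last trigger
before $t$, and $F=0$ if there is none. Since $\E\int F\,dt=O(h)$, the
Cauchy--Schwarz inequality bounds the second term of \eqref{eq:key} by
$O(\sqrt h)$. So the expected number of triggers that follow another one
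within time $h/2$ is $O(\sqrt h)+o(1)$. There are at most $1+2T/h$ other
triggers. Hence the number of points of $\Pi^N$ is uniformly integrable,
and no limit of $\Pi^N$ has two points at the same time.

Next form a graph in $[0,T]\times\mathbb T$. Its vertices are the births,
deaths and reflections, and the walls at times $0$ and $T$. Its edges are
the paths of the walls between them. By Lemma~\ref{lem:enc}, every
subsequence has a further subsequence along which this graph converges in
distribution, jointly with $g_N$, $\Pi^N$ and $Y^N_0$. Call the limits of
the latter $g$, $\Pi$ and $Y_0$. The limiting edges are segments of
velocity $\pm2$ that do not cross. The expected number of exceptional flips
in a time interval is at most a constant times its length. So for each
fixed $t$, $Y^N_t$ converges jointly to the section $Y_t$ of the limiting
graph, and $Y_t$ has law $\pi$.

Apply Lemma~\ref{lem:key} to $F=G\,\phi(t,z)$. Here $\phi$ is continuous
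and vanishes for $t\le s$, and $G$ is a bounded continuous function of
$g_N$, of finitely many snapshots up to time $s$, and of $\Pi^N$ up to time
$s$. In the limit we find that $\Pi$ has compensator
$\lambda_{Y_t}(dz)\,dt$ in the filtration generated by $g$, $Y$ and $\Pi$.

It follows by induction over the points of $\Pi$ that $Y$ is determined by
$Y_0$ and $\Pi$. Indeed, the walls start at distinct positions. Until the
next point of $\Pi$ they move straight, and since they cannot cross they
annihilate when they meet. By the form of the compensator, almost surely
that point does not occur at one of these meeting times and is not a birth
on an existing wall. By Lemma~\ref{lem:trig}, it creates a pair moving
apart or reverses one wall.

We now use Jacod's uniqueness theorem \cite{Jacod}: the law of a marked
point process, jointly with an initial $\sigma$-field, is determined by the
law on that $\sigma$-field and by the compensator in the filtration that
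they generate. Our compensator is that of the wall process. So, given
$(g,Y_0)$, the process $Y$ is the wall process started from $Y_0$. Writing
$\mathbf E_{Y_0}$ for its expectation, we have along the subsequence
\begin{equation}\label{eq:conv}
\E\bigl[g_N\,f(Y^N_{t_1},\dots,Y^N_{t_k})\bigr]\longrightarrow
\E\bigl[g\,\mathbf E_{Y_0}f(Y_{t_1},\dots,Y_{t_k})\bigr]
\end{equation}
for bounded continuous $f$. Taking for $g_N$ the density of the initial
distribution with respect to $P$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $p_t$ be the transition function of the wall process. By
\eqref{eq:conv} with $g_N=1$, it preserves $\pi$. The state $\oplus$ can be
reached from every state. Indeed, since $\gamma>0$, with positive
probability reversals quickly make the directions alternate, and then all
walls annihilate. If the result is $\ominus$, a single birth, whose walls
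meet on the other side of the circle, leads to $\oplus$. Also
$p_1(\oplus,\{\oplus\})>0$. Thus the chain $p_1$ is irreducible and
aperiodic and has an invariant probability. Such a chain converges in total
variation from $\pi$-almost every state \cite[Chapter~13]{MT}. The distance
is nonincreasing in $t$, so
\begin{equation}\label{eq:mix}
d(t):=\int\|p_t(Y,\cdot)-\pi\|_{\rm TV}\,\pi(dY)\longrightarrow0
\qquad(t\to\infty).
\end{equation}

(a) Let $P_+$ be the probability of the all-plus configuration, so that
$P_+\to\pi(\oplus)$. Let $g_N(\kappa,\sigma)$ be the indicator of
$P^\kappa_{t/\e}[\sigma]>P[\sigma]$. By time reversal in equilibrium,
\[
\E\,\|P^\kappa_{t/\e}-P\|_{\rm TV}
=\E\Bigl[g_N(\kappa,\sigma(0))
\Bigl(\frac{\mathbf 1\{Y^N_t=\oplus\}}{P_+}-1\Bigr)\Bigr].
\]
By \eqref{eq:conv}, the upper limit of this quantity is at most
$d(t)/\pi(\oplus)$. As $t/\e=tN/L$, the first claim follows. In equilibrium
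each element flips at mean rate at most $(3\kappa_++4)\e$. Conditioning on
the all-plus start multiplies this bound by at most $1/P_+\le2\cosh L$.

(b) By Birkhoff's theorem, $\bar f_N$ exists almost surely in equilibrium
and is a conditional expectation on the invariant $\sigma$-field. Hence,
for every $T$,
\[
\E\Bigl(\bar f_N-\int f\,d\pi\Bigr)^2
\le\E\Bigl(\frac1T\int_0^Tf(Y^N_t)\,dt-\int f\,d\pi\Bigr)^2 .
\]
By Theorem~\ref{thm:limit}, the right-hand side converges as $N\to\infty$
to the same expression for the stationary wall process. By \eqref{eq:mix},
that expression tends to zero as $T\to\infty$. Conditioning on the all-plus
start again costs only the factor $1/P_+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
(a) Define $S$ by $\e S+2\e(1-\e)=1$. Take $(\tau_i)\in(0,S)^N$ such that
$|\tau_i-\tau_l|>\e$ whenever $i$ and $l$ are at distance one or two. Let
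each site $i$ begin a blip at the times $\tau_i+k(S+\e)$, $k\ge0$. Between
two of its blips there is exactly one blip of each neighbor, so the
integral of its speed is $\e S+2\e(1-\e)=1$. This is therefore a periodic
orbit, in which each spin is $-1$ for the fraction $\e/(S+\e)$ of the time.
Its initial residuals are
\[
r_i=\e\tau_i+\e(1-\e)\,\#\{l=i\pm1:\tau_l<\tau_i\}.
\]
The residuals determine the orbit, so the map $(\tau_i)\mapsto(r_i)$ is
injective. Its Jacobian is $\e^N$. Its image thus has volume
$(\e S)^N(1-O(N\e/S))$, which tends to $e^{-2L}$.

(b) Let $\bar\sigma=N^{-1}\sum_i\sigma_i$. Its Dirichlet form is
$2\Lambda/N^2$. By reversibility and the spectral theorem,
$\E(\bar\sigma(\tau)-\bar\sigma(0))^2\le4\Lambda\tau/N^2$ in equilibrium.
From the all-plus start, the probability of $\bar\sigma(\tau)\le0$ is
therefore at most $4\Lambda\tau/(N^2P_+)$. Under $P$ it is at least $1/2$.
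So distance $1/4$ requires $\Lambda\tau\ge N^2P_+/16$. For the rates
\eqref{eq:v}, $\Lambda\le(3\kappa_++4)L$.
\end{proof}

\section{Concluding Remarks}

We have shown that, on the Ising ring with $Ne^{-2\beta}$ fixed and
$N\to\infty$, a detuned chaotic Boltzmann machine relaxes to the Boltzmann
distribution in time of order $N$, against at least $N^2$ for its
stochastic counterpart. The gain comes from \eqref{eq:step}. An element
that has just flipped has a full residual, so a wall does not step back.
The internal states thus act as the momentum variable of a lifted chain.

The theory of two elements enters in two places. The rotation of
\cite{Suzuki15} governs the scattering of a wall and determines $\gamma$.
The resonance of two equal elements, which makes that rotation periodic, is
what detuning excludes in Step~4 of Lemma~\ref{lem:key}.

Reflections are needed for correct sampling. For $\gamma=0$, the wall
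process on a circle conserves the number of right-moving minus left-moving
walls. On the other hand $\gamma\le4\kappa_+$, so the polynuclear growth
model itself is obtained by letting $N\to\infty$ and then $\kappa_+\to0$.

Our results are asymptotic. They do not give exact ergodicity for a fixed
$N$, a rate of convergence in $N$, or bounds that are uniform in $L$.
They also depend on the choice \eqref{eq:v} of the constants $C_i(\cdot)$.
The chain at a fixed temperature, and lattices of higher dimension, where
walls are extended objects, are not covered by this method.

\end{document}
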